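# The Computational Complexity of ReLU Training Between the Maximum Norm and $\ell^p$-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a single ReLU neuron on $n$ points in dimension $d$ is W[1]-hard with respect to $d$ for every $\ell^p$-loss with finite $p$, but takes polynomial time for the maximum norm. We ask how many of the largest errors a loss function may depend on before training becomes hard. For the sum of the $p$-th powers of the $t$ largest errors, $p\ge1$, the answer is logarithmically many: training is fixed-parameter tractable in $d$ for $t\in O(\log n)$ and W[1]-hard for $t\in\omega(\log n)$. Our algorithm runs in time $\kappa^{t+o(t)}2^{O(d)}$ times a polynomial, where $\kappa=2$ for $p>1$ and $\kappa$ is the golden ratio for $p=1$. Any smaller base would beat exhaustive search for cliques in hypergraphs. We also classify all symmetric norms, assuming FPT $\ne$ W[1]. Training takes polynomial time if and only if the norm depends on a bounded number of largest errors. Every other norm admits either an approximation scheme or no constant-factor approximation.

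## 1. Introduction

Linear regression is a convex problem, whichever norm measures the errors. For a single rectified linear unit (ReLU), the choice of norm matters. Froese, Hertrich, and Niedermeier (2022) proved that training with $\ell^p$-loss is W[1]-hard with respect to the dimension for every finite $p$, and they gave a polynomial-time algorithm for $p=\infty$. On the scale of the exponent $p$, the maximum norm is thus an isolated exception. We ask which of its properties makes it easy, and how far this property can be relaxed. The decisive property turns out to be that it ignores all but a few errors. We first define the problem and then discuss earlier work and our results.

Let $[x]_+:=\max(0,x)$. For a nonnegative vector $\mathbf r$, let $\operatorname{top}_t(\mathbf r)$ be the sum of its $t$ largest entries. The *$\ell^p_t$-loss* of an error vector $\mathbf e\in\mathbb R^n_{\ge0}$ is $\operatorname{top}_t(e_1^p,\dots,e_n^p)$. For $t=1$ it is equivalent to the maximum norm, and for $t=n$ it is the $\ell^p$-loss. Up to the factor $1/t$, it is known as the average top-$k$ loss (Fan et al., 2017) and as the conditional value at risk (Rockafellar & Uryasev, 2000). Throughout, $p\ge1$ is a fixed rational number. For any loss $\Phi$ defined on error vectors, we study the following problem.

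> **1-ReLU($\Phi$)**
>
> **Input:** Data points $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)\in\mathbb Q^d\times\mathbb Q$ and an accuracy $L\in\mathbb N$ in unary.
>
> **Task:** Find $\mathbf w\in\mathbb R^d$, $b\in\mathbb R$, and $a\in\{-1,1\}$ that minimize $\Phi(e_1,\dots,e_n)$ up to an additive error of $2^{-L}$, where $e_i:=\bigl|a[\langle\mathbf w,\mathbf x_i\rangle+b]_+-y_i\bigr|$.

We ask for $L$ correct bits because optimal values can be irrational. For $\Phi=\ell^p_t$, the number $t\le n$ is part of the input.

**Related Work.** Dey et al. (2020) and Goel et al. (2021) proved NP-hardness for one neuron with squared loss. Arora et al. (2018) solve the problem by enumerating all $O(n^d)$ activation patterns, and Goel et al. (2021) observed that this also gives a bound of $2^n$. With several neurons, even the existence of a perfect fit is hard to decide. It is NP-hard for two neurons (Goel et al., 2021) and W[1]-hard with respect to $d$ for four (Froese & Hertrich, 2023). These results hold whatever norm is used, so we consider one neuron.

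Besides the paper of Froese et al. (2022), the work closest to ours is by Myrisiotis (2027). He considers the squared loss and the number $m$ of positively labeled points on which the error budget allows the neuron to be inactive. He proves W[P]-completeness with respect to $m$ and gives an algorithm that solves $\min\{O(m+1)^d,\,O(d+1)^m\}$ convex programs. Similarly, linear programming with $t$ violated constraints reduces to $t^{O(d)}$ linear programs (Matoušek, 1995). Both results suggest that $\ell^p_t$-loss should remain fixed-parameter tractable in $d$ for all $t\in n^{o(1)}$. We show that this is false unless FPT = W[1].

We use several known ideas. The convex upper bounds in Lemma 5 are those of Dey et al. (2020), and their label threshold also appears in the maximum-norm algorithm of Froese et al. (2022). Keeping the constraints that define an optimum while discarding those it violates goes back to Clarkson and Shor (1989). Lemma 9 adapts the set cover reduction of Goel et al. (2021).

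**Our Contributions.** Let
$$\kappa_1:=\frac{1+\sqrt5}{2}\qquad\text{and}\qquad\kappa_p:=2\quad\text{for }p>1 .$$

First, we reduce finding a $k$-clique with $N$ candidates per vertex to 1-ReLU($\ell^p_t$) with $d=2k+1$ and $t\approx k\log_{\kappa_p}N$ (Theorem 1). Training is therefore W[1]-hard with respect to $d$ once $t$ grows slightly faster than $\log n$. In the reduction of Froese et al. (2022), every vertex outside the clique contributes to the loss. In ours, only logarithmically many points per clique vertex do.

Second, we solve 1-ReLU($\ell^p_t$) in $\kappa_p^{t+o(t)}\,2^{O(d)}\operatorname{poly}$ time (Theorem 6). This matches the reduction, including the base $\kappa_p$.

Third, we determine for every symmetric norm whether training is solvable in polynomial time and whether it is approximable within a constant factor (Theorem 8). Table 1 summarizes the results.

| Loss | Hardness | Algorithm |
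|---|---|---|
| $\ell^p_t$, $t=1$ | – | poly (Froese et al., 2022) |
| $\ell^p_t$, $t\in O(\log n)$ | – | $2^{O(d)}\operatorname{poly}$ (Theorem 6) |
| $\ell^p_t$, $\omega(\log n)\le t\le n/2$ | W[1]-hard for $d$ (Corollary 3) | $\kappa_p^{t+o(t)}2^{O(d)}\operatorname{poly}$ (Theorem 6) |
| $\ell^p_t$, $t=n$ | W[1]-hard for $d$ (Froese et al., 2022) | $n^d\operatorname{poly}$ (Arora et al., 2018) |
| norm of finite rank | – | poly (Theorem 8) |
| bounded norm of infinite rank | not poly (Theorem 8) | ratio $1+\varepsilon$ (Theorem 8) |
| unbounded norm | no constant ratio (Theorem 8) | – |

*Table 1: Complexity of training one ReLU neuron. The terms in the last three rows are defined in Section 4, and the lower bounds in these rows assume FPT ≠ W[1].*

**Parameterized Complexity.** A problem is fixed-parameter tractable (in FPT) for a parameter $k$ if it can be solved in $\rho(k)\operatorname{poly}$ time for a computable function $\rho$. No W[1]-hard or W[2]-hard problem is in FPT unless FPT = W[1]. See Cygan et al. (2015) for background. None of our statements uses the Exponential Time Hypothesis.

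**Notation.** We write $[n]:=\{1,\dots,n\}$, and $\operatorname{poly}$ stands for a polynomial in the input length. The *preactivation* of the $i$-th point is $s_i:=\langle\mathbf w,\mathbf x_i\rangle+b$.

## 2. Hardness for Slightly More Than Logarithmically Many Errors

In this section, we reduce from the following problem, where $q\ge2$ is fixed.

> **Multicolored $q$-Uniform Clique**
>
> **Input:** A $q$-uniform hypergraph whose vertices are split into $k\ge q$ color classes of size at most $N$.
>
> **Question:** Can one choose a vertex of each color such that any $q$ chosen vertices form an edge?

For $q=2$, this problem is W[1]-hard with respect to $k$ (Cygan et al., 2015). For $q\ge3$, Lincoln et al. (2018) hypothesized that it requires $N^{k-o(1)}$ time.

**Theorem 1.** *Given an instance of Multicolored $q$-Uniform Clique and an integer $t\ge k(\lceil\log_{\kappa_p}N\rceil+1)+2$, one can construct, in time polynomial in $k$, $N$, and $t$, an instance of 1-ReLU($\ell^p_t$) in dimension $2k+1$ whose solution decides the given instance.*

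Like Froese et al. (2022), we use two weights per color, place the vertices on a convex curve, and exclude non-edges by linear inequalities. The new part is how a vertex is selected. By the identity $E-[E-E']_+=\min\{E,E'\}$, one data point can split a minimum of the loss into two. We repeat this along a binary tree at decreasing scales. Far from the minimum that it splits, a point has an error too small to be among the $t$ largest. Hence only the points on one root-to-leaf path count.

**The tree.** Let $h:=\lceil\log_{\kappa_p}N\rceil+1$, so that $t\ge kh+2$. We identify the nodes of a binary tree with binary strings, where $0$ means left and $1$ means right. For a node $u$, let $|u|$ be its length and $\nu(u)$ its number of ones. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix.

For $p>1$, let $T$ be the complete binary tree of height $h$. For $p=1$, let $T$ be the Fibonacci tree $T_h$. Here $T_0$ and $T_1$ are single leaves, and $T_g$ has left subtree $T_{g-1}$ and right subtree $T_{g-2}$. By induction, $T_h$ has between $\kappa_1^{h-1}$ and $\kappa_1^h$ leaves, and every leaf $v$ of $T_h$ satisfies
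$$|v|+\nu(v)\le h. \tag{1}$$
In both cases, $T$ has between $N$ and $4N$ leaves and height at most $h$.

Let $D:=2^{h+2}\ge8$. For each node $u$, define an integer and an affine function on $\mathbb R^2$ by
$$z_u:=\sum_{i=1}^{|u|}u_iD^{h-i},\qquad Q_u(\xi,\zeta):=\zeta-2z_u\xi+z_u^2 .$$
For a leaf $v$, let $\pi_v:=(z_v,z_v^2)$, so that $Q_u(\pi_v)=(z_v-z_u)^2$. Distinct leaves have distinct values $z_v$.

For an inner node $u$, let $\Delta_u:=D^{h-|u|-1}$ and $c_u:=2\Delta_u^2$. Note that $z_{u0}=z_u$ and $z_{u1}=z_u+\Delta_u$. For a leaf $v$, let
$$C_v:=\sum_{u\prec v}c_u,\qquad E_v:=2^{-\nu(v)}Q_v-C_v .$$
For an inner node $u$, define recursively $E_u:=E_{u0}$, and let $P_u:=E_{u0}-E_{u1}$.

Let $C$ be the value $C_v$ of the leftmost leaf. Then $E_{\mathrm{root}}=\zeta-C$. For any leaf $v$, the sum of $P_u$ over all $u$ with $u1\preceq v$ telescopes to $E_{\mathrm{root}}-E_v$. This gives the following identity of functions on $\mathbb R^2$:
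$$\zeta+\sum_{u\prec v}c_u-\sum_{u:\,u1\preceq v}P_u\;=\;C+2^{-\nu(v)}Q_v . \tag{2}$$

**Lemma 2.** *Let $u$ be an inner node and let $v$ be a leaf.*

1. *If $u0\preceq v$, then $P_u(\pi_v)<0$.*
2. *If $u1\preceq v$, then $0<P_u(\pi_v)\le c_u$.*
3. *If $u$ is not a prefix of $v$, then $P_u(\pi_v)\ge c_u$.*

*Proof.* Let $v_0$ and $v_1$ be the leftmost leaves below $u0$ and $u1$. Then
$$P_u=2^{-\nu(u)}\bigl(Q_u-\tfrac12Q_{u1}\bigr)+C_{v_1}-C_{v_0}.$$
The sums $C_{v_0}$ and $C_{v_1}$ share the terms for all prefixes of $u$, and each has at most one further term per deeper level. Thus
$$|C_{v_1}-C_{v_0}|\le2\Delta_u^2(D^{-2}+D^{-4}+\cdots)\le4\Delta_u^2/D^2\le2^{-\nu(u)}\Delta_u^2/8 .$$
With $\chi:=(z_v-z_u)/\Delta_u$, we obtain
$$P_u(\pi_v)=2^{-\nu(u)}\Delta_u^2\Bigl(\frac{(\chi+1)^2}{2}-1+\vartheta\Bigr)\quad\text{for some }\vartheta\text{ with }|\vartheta|\le\tfrac18 .$$

In the first case, $0\le\chi\le1/(D-1)\le1/7$, and the bracket is negative. In the second case, $1\le\chi\le8/7$, and the bracket lies strictly between $0$ and $2$.

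In the third case, pad $v$ with zeros and let $u'$ be its prefix of length $|u|$. Since $v$ is a leaf, we have $u'\neq u$. Hence $z_{u'}-z_u$ is a nonzero multiple of $D\Delta_u$, while $0\le z_v-z_{u'}\le\frac87\Delta_u$. It follows that $|\chi+1|\ge D-3\ge5D/8$. The bracket is then at least $D^2/8\ge2^{h+1}$, so $P_u(\pi_v)\ge2\Delta_u^2$. ∎

*Proof of Theorem 1.* After adding isolated vertices, we may identify each color class with the leaves of $T$. We write the weight vector as $\mathbf w=(w_0,\omega)$, where $\omega=(\omega_1,\dots,\omega_k)$ and $\omega_j=(\xi_j,\zeta_j)\in\mathbb R^2$. Choosing the vertex $v$ in color $j$ will correspond to $\omega_j=\pi_v$. Consider the inequalities
$$Q_v(\omega_j)\ge0 \tag{3}$$
for all colors $j$ and leaves $v$, and
$$Q_{v_1}(\omega_{j_1})+\dots+Q_{v_q}(\omega_{j_q})-1\ge0 \tag{4}$$
for all vertices $v_1,\dots,v_q$ of distinct colors $j_1,\dots,j_q$ that do not form an edge.

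We fix the following constants, in this order.

- Let $B\ge1$ bound all numbers $c_u$, $kz_v^2$, $|P_u(\pi_v)|$, and $|P_u(0,0)|$, as well as the absolute values of the constant terms in (3) and (4).
- Let $\Lambda:=p^22^p$, so that $(1+x)^p\le1+px+\Lambda x^2$ for $x\in[0,1]$. Choose a rational $\delta>0$ with $t\Lambda\delta B^2\le2^{-h-2}$. In particular, $\delta B\le1$.
- Let $K:=1$ if $p=1$. Otherwise, let $K$ be an integer with $K^{p-1}\ge t$.
- Let $\gamma:=K^p+t-1+p\delta kC$, and let $\Gamma\ge\gamma+1$ be an integer.
- Let $M>\Gamma$ be an integer such that $\varepsilon:=6\Gamma(B+\Gamma)/M$ satisfies $(t+k)\varepsilon\le\delta2^{-h-2}$.

The numbers $B$, $\delta$, $K$, $\Gamma$, and $M$ can be chosen with $O(h^2+\log t)$ bits.

For an affine function $A$ of $\omega$ and a label $y$, let $(A,y)$ denote the data point with label $y$ whose coordinates are the constant term and the $2k$ coefficients of $A$. Its preactivation is
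$$A(\omega)+(w_0-1)A(\mathbf 0)+b .$$
The instance consists of the following points:

- a *node point* $\bigl(\delta P_u(\omega_j),\,1+\delta c_u\bigr)$ for each color $j$ and each inner node $u$;
- one *base point* $\bigl(\Gamma-\delta\sum_j\zeta_j,\;\Gamma+1\bigr)$;
- a *constraint point* $(-MA,\,0)$ for each inequality $A\ge0$ in (3) and (4);
- two *anchors* $(M,M)$ and $(2M,2M)$;
- one *brake* $(0,-K)$ and at least $t$ *fillers* $(0,-1)$.

We show that the optimal loss is at most $\gamma+\delta2^{-h-2}$ if a clique exists, and at least $\gamma+3\delta2^{-h-2}$ otherwise. An accuracy $L\in O(h^2+\log t)$ then separates the two cases.

For the first direction, let $v_1,\dots,v_k$ be a clique. Set $a=w_0=1$, $b=0$, and $\omega_j=\pi_{v_j}$. Since $Q_v(\pi_{v'})\ge1$ for distinct leaves $v$ and $v'$, all inequalities (3) and (4) hold. Thus, the constraint points and the anchors have error $0$. The brake has error $K$, the fillers have error $1$, and the base point has error $1+\delta\sum_j\zeta_j\ge1$. The node point of $j$ and $u$ has error
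$$1+\delta\bigl(c_u-[P_u(\pi_{v_j})]_+\bigr).$$
By Lemma 2, this is at least $1$ if $u\prec v_j$, and at most $1$ otherwise.

Hence the $t$ largest errors are attained by the brake, the base point, the at most $kh$ node points on the chosen paths, and some fillers. Apart from the brake, each of these errors has the form $1+x$ with $0\le x\le\delta B$. By Lemma 2 and (2), the values $x$ add up to $\delta kC$. The loss is therefore at most $\gamma+t\Lambda\delta^2B^2\le\gamma+\delta2^{-h-2}$.

For the reverse direction, suppose that there is no clique, and consider any neuron with loss at most $\gamma+1$. Every error is then at most $\Gamma$. So $a=1$, and the anchors and the base point have positive preactivation. The anchors give
$$|(w_0-1)M+b|\le\Gamma\qquad\text{and}\qquad|2(w_0-1)M+b|\le\Gamma,$$
which implies $|w_0-1|\le2\Gamma/M$ and $|b|\le3\Gamma$. This has two consequences. First, the term $(w_0-1)A(\mathbf 0)$ has absolute value at most $\varepsilon$ for the base point and for each node point. Second, the constraint points ensure that the left-hand sides of (3) and (4) are at least $-(4\Gamma+2\Gamma B)/M\ge-\varepsilon$.

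For each color $j$, we walk down $T$ from the root. At an inner node $u$, we go to $u1$ if the node point of $j$ and $u$ has positive preactivation, and to $u0$ otherwise. Let $v_j$ be the leaf that we reach, and let $\nu:=\sum_j\nu(v_j)$. Let $S$ consist of the base point and the node points on these $k$ paths. Their errors satisfy the following bounds:

- The base point has error at least $1+\delta\sum_j\zeta_j-b-\varepsilon$.
- A node point at which we went left has error $1+\delta c_u$.
- A node point at which we went right has error at least $1+\delta c_u-\delta P_u(\omega_j)-b-\varepsilon$.

Adding these bounds and using (2), we get
$$\sum_{i\in S}(e_i-1)\ge\delta kC+\delta\sum_{j=1}^k2^{-\nu(v_j)}Q_{v_j}(\omega_j)-(\nu+1)b-t\varepsilon .$$

All numbers $Q_{v_j}(\omega_j)+\varepsilon$ are nonnegative by (3). Since $v_1,\dots,v_k$ is not a clique, some $q$ of these numbers add up to at least $1$ by (4). Thus, the sum over $j$ is at least $2^{-h}-k\varepsilon$, and
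$$\sum_{i\in S}(e_i-1)\ge\delta kC+3\delta2^{-h-2}-(\nu+1)[b]_+ . \tag{5}$$

It remains to pay for a positive bias. Complete $S$ to a set of $t$ points by adding the brake and $t-1-|S|$ fillers. The brake has error $K+[b]_+$, and each filler has error $1+[b]_+$. By convexity, $e^p\ge1+p(e-1)$ for all $e\geq 0$, and $(K+[b]_+)^p\ge K^p+pK^{p-1}[b]_+$. Together with (5), this shows that the loss is at least
$$\gamma+3p\delta2^{-h-2}+p\bigl(K^{p-1}+t-1-|S|-(\nu+1)\bigr)[b]_+ .$$

For $p>1$, the last term is nonnegative because $K^{p-1}\ge t\ge\nu+1$. For $p=1$, its coefficient equals $t-2-\sum_j(|v_j|+\nu(v_j))$, which is nonnegative by (1). ∎

Theorem 1 yields both the threshold for $t$ and a lower bound on the base of the exponential.

**Corollary 3.**

1. *Let $t(n)$ be computable in polynomial time, and suppose that $g(n)\log n\le t(n)\le n/2$ for all large $n$, where $g$ is computable, nondecreasing, and unbounded. Then 1-ReLU($\ell^p_t$) restricted to $t=t(n)$ is W[1]-hard with respect to $d$.*
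2. *Suppose that 1-ReLU($\ell^p_t$) can be solved in $\kappa^t\rho(d)\operatorname{poly}$ time for some $1<\kappa<\kappa_p$ and some function $\rho$. Then there is an $\alpha<1$ such that, for every fixed $q$, Multicolored $q$-Uniform Clique can be solved in $\rho'(k)N^{\alpha k+O(1)}$ time for some function $\rho'$.*

*Proof.* For the first part, let $q=2$. The number $n_0\ge N$ of points other than fillers does not depend on $t$. We use $n_0$ fillers, so that $n=2n_0$ and $t(n)\le n_0$. If $t(n)\ge kh+2$, then Theorem 1 applies. Otherwise $g(n)\in O(k)$, so $N$ is bounded by a computable function of $k$ and we use exhaustive search.

For the second part, apply Theorem 1 with $t=kh+2$ and let $\alpha:=\log\kappa/\log\kappa_p$. ∎

## 3. Fixed-Parameter Algorithm for Logarithmically Many Errors

In this section, we show that Theorem 1 is tight. We assume $a=1$, since the case $a=-1$ is handled by negating the labels, and we write $\theta=(\mathbf w,b)\in\mathbb R^{d+1}$. We use the fact that a convex function which can be evaluated in polynomial time can be minimized over a ball in time polynomial in the number of requested bits (Grötschel et al., 1988). The following two lemmas will also be needed in Section 4.

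**Lemma 4.** *Let $\Phi$ be the $\ell^p_t$-loss or a norm with $\|\cdot\|_\infty\le\Phi\le\|\cdot\|_1$. One can compute a number $R$ with $1\le R\le2^{\operatorname{poly}}$ such that some optimal solution satisfies $\|\theta\|_2\le R$.*

*Proof.* If $\theta$ is at least as good as $\mathbf 0$, then its predictions $\hat y_i$ are at most $(n+1)\max_j|y_j|$. Consider the linear system that requires $s_i=\hat y_i$ if $\hat y_i>0$, and $s_i\le0$ otherwise. All its solutions have the same loss as $\theta$. Cramer's rule, applied to a minimal face, gives a solution of norm at most $2^{\operatorname{poly}}$. The claim follows by compactness. ∎

For $\lambda\ge0$, let $I_\lambda:=\{i\mid y_i>\lambda\}$. For $F\subseteq I_\lambda$, define
$$\bar e_i^{\lambda,F}(\theta):=\begin{cases}[s_i]_+-y_i&\text{if }y_i\le0,\\ |s_i-y_i|&\text{if }i\in I_\lambda\setminus F,\\ \max\{y_i,\,s_i-y_i\}&\text{otherwise.}\end{cases}$$
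Each of these functions is convex and is everywhere at least the true error $e_i(\theta)$. Let $Y$ consist of $0$ and all positive labels.

**Lemma 5.** *Let $\theta^*\in\mathbb R^{d+1}$, and let $\tau$ be the $t$-th largest entry of $\mathbf e(\theta^*)$. There are $\lambda\in Y$ and $F\subseteq I_\lambda$ with $|F|\le t-1$ such that $\bar{\mathbf e}^{\lambda,F}(\theta^*)$ and $\mathbf e(\theta^*)$ have the same $t$ largest values. Moreover, $s_i(\theta^*)<0$ and $y_i>\tau$ for all $i\in F$.*

*Proof.* Let $\lambda$ be the largest element of $Y$ that is at most $\tau$, and let $F:=\{i\in I_\lambda\mid s_i(\theta^*)<0\}$. Each $i\in F$ has error $y_i>\tau$, so $|F|\le t-1$. The two vectors differ only at indices with $0<y_i\le\lambda$, where an entry may be raised to $y_i\le\tau$. This does not change the $t$ largest values. ∎

Trying all sets $F$ would take about $n^{t}$ time. Instead, we show that an optimum can be recovered without knowing $F$. It suffices to find any set of points that avoids $F$ and contains a small certificate of optimality.

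**Theorem 6.** *1-ReLU($\ell^p_t$) can be solved deterministically in $\kappa_p^{t+o(t)}\,2^{O(d)}\operatorname{poly}$ time. In particular, it is fixed-parameter tractable with respect to $d$ if $t\in O(\log n)$.*

*Proof.* Let $\mathcal L(\theta)$ denote the loss, let $\eta:=2^{-L-1}/R^2$, and let $\theta^*$ minimize $\mathcal L(\theta)+\eta\|\theta\|_2^2$. Comparing $\theta^*$ with the solution from Lemma 4 shows that $\|\theta^*\|_2\le R$ and that $\mathcal L(\theta^*)$ is within $2^{-L-1}$ of the optimum. On the ball of radius $R+1$, the function $\mathcal L$ has a Lipschitz constant of at most $2^{\operatorname{poly}}$. Hence it suffices to produce a list that contains a point agreeing with $\theta^*$ to polynomially many bits, and to return the best point of that list.

We first define the convex programs. For $\lambda\in Y$, every point $i$ has an *upper term*, which is $[s_i-y_i]_+^p$ if $i\in I_\lambda$ and $(\bar e_i^{\lambda,\emptyset})^p$ otherwise. Every point $i\in I_\lambda$ also has a *lower term* $[y_i-s_i]_+^p$. All terms are nonnegative convex functions of $s_i$, and upper terms are nondecreasing. For $t'\in[t]$ and $A\subseteq I_\lambda$, let
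$$H_{\lambda,t',A}(\theta):=\operatorname{top}_{t'}\bigl(\text{all upper terms and the lower terms of the points in }A\bigr)+\eta\|\theta\|_2^2 .$$
This function is convex.

Now take $\lambda$ and $F$ from Lemma 5, and set $t':=t-|F|$ and $A^*:=I_\lambda\setminus F$. We write $H_A$ for $H_{\lambda,t',A}$. The function
$$G(\theta):=\operatorname{top}_t\bigl((\bar e_i^{\lambda,F}(\theta)^p)_{i\in[n]}\bigr)+\eta\|\theta\|_2^2$$
is at least the regularized loss everywhere and equals it at $\theta^*$. Thus, $\theta^*$ minimizes $G$.

Near $\theta^*$, the entries with $i\in F$ are constantly $y_i^p$ and belong to the $t$ largest, and the upper terms of these points vanish. For $i\in A^*$, one of the two terms equals $|s_i-y_i|^p$ and the other is zero. Therefore, $G=\sum_{i\in F}y_i^p+H_{A^*}$ near $\theta^*$. So $\theta^*$ is a local minimizer of $H_{A^*}$, and by convexity a global one.

Next, we extract a small certificate. Let $f_j$, $j\in J$, be the terms occurring in $H_{A^*}$, and let $i(j)$ be the data point of $f_j$. We have
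$$\operatorname{top}_{t'}\bigl((f_j)_{j\in J}\bigr)=\max\Bigl\{\sum_j\mu_jf_j\;\Big|\;\mu\in[0,1]^J,\ \sum_j\mu_j\le t'\Bigr\}.$$
By the subgradient optimality condition, there are a vector $\mu$ attaining this maximum at $\theta^*$ and subgradients $\sigma_j\in\mathbb R$ of $f_j$ with respect to $s_{i(j)}$ at $\theta^*$ such that
$$\sum_j\mu_j\sigma_j\,(\mathbf x_{i(j)},1)+2\eta\theta^*=\mathbf 0 . \tag{6}$$

If $p=1$, then we may assume that $\sigma_j=-1$ for every lower term with $\mu_j>0$. Indeed, any other slope can only occur if $f_j(\theta^*)=0$. In that case, we replace $\mu_j$ by $\mu_j|\sigma_j|$, and we replace $\sigma_j$ by $-1$ if it is nonzero.

Now fix the slopes and vary $\mu$ in $[0,1]^J$ within its current support, while preserving $\sum_j\mu_j$, $\sum_j\mu_jf_j(\theta^*)$, and (6). These are $d+3$ linear equations. By passing to a vertex of the resulting polytope, we may assume that at most $d+3$ entries of $\mu$ are fractional.

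Let $U\subseteq A^*$ be the set of points whose lower term has positive weight in $\mu$. For every $A$ with $U\subseteq A\subseteq A^*$ and every $\theta$, equation (6) yields
$$H_A(\theta)\ge\sum_j\mu_jf_j(\theta)+\eta\|\theta\|_2^2\ge H_{A^*}(\theta^*)+\eta\|\theta-\theta^*\|_2^2\ge H_A(\theta^*)+\eta\|\theta-\theta^*\|_2^2 .$$
Thus, minimizing any such $H_A$ to polynomially many bits recovers $\theta^*$ to the required precision.

We now bound the size of $U$. Let $\mu(U)$ be the total weight of the lower terms. Then $|U|\le\mu(U)+d+3$ and $\mu(U)\le t'$, so
$$|U|+|F|\le t+d+3 . \tag{7}$$
For $p=1$, consider the last coordinate of (6), which belongs to the bias. Lower terms have slope $-1$, upper terms have slope at most $1$, and $2\eta R\le1$. Hence $\mu(U)\le t'-\mu(U)+1$, which gives
$$2|U|+|F|\le t+2d+7 . \tag{8}$$

Finally, we need to find a suitable set $A$. Fomin et al. (2016) construct, for given $n$, $m_1$, and $m_2$, a family $\mathcal A$ of subsets of $[n]$ with the following property: for all disjoint $U,F\subseteq[n]$ with $|U|=m_1$ and $|F|=m_2$, some member of $\mathcal A$ contains $U$ and avoids $F$. Their construction takes $\binom{m_1+m_2}{m_1}2^{o(m_1+m_2)}\operatorname{poly}(n)$ time.

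Our algorithm tries all $\lambda\in Y$, all sizes $m_1=|U|$ and $m_2=|F|<t$ allowed by (7) and, for $p=1$, by (8), and all $A\in\mathcal A$. For each choice, it minimizes $H_{\lambda,t-m_2,A\cap I_\lambda}$ over the ball of radius $R$ and adds the result to the list.

By (7), the binomial coefficient is at most $2^{t+d+3}$. For $p=1$, the identity $\kappa_1^{-2}+\kappa_1^{-1}=1$ and the binomial theorem give
$$\binom{m_1+m_2}{m_1}\le\kappa_1^{2m_1+m_2}\le\kappa_1^{t+2d+7}.$$
This proves the claimed running time. ∎

The golden ratio has the same cause in Theorems 1 and 6. For $p=1$, optimality of the bias forces the counted active points with too small a prediction to be balanced by equally many counted points with too large a prediction. Such an active point thus uses two of the $t$ places, whereas an inactive point uses one.

## 4. Polynomial-time Solvability for Symmetric Norms

In this section, we turn to general norms. A *symmetric norm* is a norm $\Phi$ on finitely supported real sequences that is invariant under permutations and sign changes. We normalize $\Phi(1,0,0,\dots)=1$ and assume that $\Phi$ can be evaluated to $L$ bits in polynomial time. Such a norm is monotone in the absolute values of the entries and satisfies $\|\cdot\|_\infty\le\Phi\le\|\cdot\|_1$.

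Let $\Phi_t(\mathbf r)$ be the norm of the vector formed by the $t$ entries of $\mathbf r$ that are largest in absolute value. This is the maximum of $\Phi$ over all subvectors with at most $t$ entries, so $\Phi_t$ is again a symmetric norm. The *rank* of $\Phi$ is the least $t$ with $\Phi=\Phi_t$, and it is infinite if no such $t$ exists. We call $\Phi$ *bounded* if $\sup_m\Phi(\mathbf 1_m)<\infty$, where $\mathbf 1_m$ consists of $m$ ones. Every norm of finite rank is bounded.

The proof of Theorem 6 uses that inactive points contribute an additive constant to the loss. This fails for general norms, but a slower search tree algorithm still works.

**Proposition 7.** *Given an evaluation oracle for a symmetric norm $\Phi$ of rank at most $t$, 1-ReLU($\Phi$) can be solved in $(t(d+2))^t\operatorname{poly}$ time.*

*Proof.* We may assume $t\le n$. Let $\varepsilon:=2^{-L}/(8n)$. We try all $\lambda\in Y$. For $F\subseteq I_\lambda$ and $S\subseteq[n]$, let
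$$\operatorname{val}(F,S):=\min_{\|\theta\|_2\le R}\Phi\bigl((\bar e_i^{\lambda,F}(\theta))_{i\in S}\bigr).$$
The objective is a maximum of convex functions, one for each subset of $S$ of size at most $t$. By Helly's theorem in $\mathbb R^{d+1}$, some $d+2$ of these functions already give the same minimum. Hence, whenever $|S|>t(d+2)$, some element can be removed from $S$ without changing the value.

The search tree starts with $F=\emptyset$. At a node $F$, we record an $\varepsilon$-optimal solution for $\operatorname{val}(F,[n])$. Starting from $S=[n]$, we then repeatedly remove an element whose removal leaves the largest value, computed up to $\varepsilon$, until $|S|\le t(d+2)$. Each step loses at most $2\varepsilon$. If $|F|<t-1$, then we branch into $F\cup\{i\}$ for all $i\in(S\cap I_\lambda)\setminus F$. In the end, we return the best recorded solution, comparing losses up to $\varepsilon$.

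For correctness, let $\theta^*$ be the optimum from Lemma 4, and let $\lambda$ and $F^*$ be given by Lemma 5. Consider a deepest node $F$ with $F\subseteq F^*$. Its set $S$ contains no element of $F^*\setminus F$, so $\bar{\mathbf e}^{\lambda,F}$ and $\bar{\mathbf e}^{\lambda,F^*}$ agree on $S$. Thus
$$\operatorname{val}(F,[n])-2n\varepsilon\le\operatorname{val}(F,S)\le\Phi\bigl(\bar{\mathbf e}^{\lambda,F^*}(\theta^*)\bigr)=\Phi\bigl(\mathbf e(\theta^*)\bigr).$$
Since $\bar{\mathbf e}^{\lambda,F}\ge\mathbf e$, the solution recorded at $F$ is optimal up to $(2n+1)\varepsilon$. ∎

Note that $(t(d+2))^t\le t^{2t}+(d+2)^{2(d+2)}$. Hence training is fixed-parameter tractable with respect to $d$ for all symmetric norms of rank $O(\log n/\log\log n)$. For a fixed norm, we obtain a complete classification.

**Theorem 8.** *Assume FPT ≠ W[1], and let $\Phi$ be a symmetric norm.*

1. *If $\Phi$ has finite rank, then 1-ReLU($\Phi$) is solvable in polynomial time.*
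2. *If $\Phi$ has infinite rank and is bounded, then 1-ReLU($\Phi$) is not solvable in polynomial time, but it has a polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*
3. *If $\Phi$ is unbounded, then 1-ReLU($\Phi$) has no polynomial-time constant-factor approximation.*

The lower bounds use hitting sets, that is, subsets of a universe $V$ that meet every member of a family $\mathcal S$ of nonempty sets. Deciding whether there is a hitting set of size at most $k$ is W[2]-hard with respect to $k$ (Cygan et al., 2015). Moreover, unless FPT = W[1], no FPT algorithm distinguishes this case from the case that all hitting sets are larger than $g(k)$, for any computable function $g$ (Karthik et al., 2019).

**Lemma 9.** *Given $(V,\mathcal S)$, rational numbers $y_v\in\;]0,1]$ for $v\in V$, and an integer $\Gamma\ge1$, one can construct data points in polynomial time such that the following hold.*

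1. *For every hitting set $W$, there is a neuron whose nonzero errors are exactly $(y_v)_{v\in W}$.*
2. *If all errors of a neuron are at most $\Gamma$, then they include $(y_v)_{v\in W}$ for some hitting set $W$.*

*Proof.* We work in $\mathbb R^V$. The origin gets the label $4\Gamma$, and the unit vector $\mathbf u_v$ gets the label $y_v$. For each $S\in\mathcal S$, the point $\frac1{2|S|}\sum_{v\in S}\mathbf u_v$ gets the label $0$. If $s_v$ denotes the preactivation of $\mathbf u_v$, then the preactivation of this point is $\frac12\bigl(b+\frac1{|S|}\sum_{v\in S}s_v\bigr)$.

For the first claim, let $a=1$ and $b=4\Gamma$. Choose $\mathbf w$ such that $s_v=y_v$ for $v\notin W$ and $s_v=-|V|(4\Gamma+1)$ for $v\in W$. Then all points with label $0$ have nonpositive preactivation.

For the second claim, the origin forces $a=1$ and $b\ge3\Gamma$. Hence the average of $s_v$ over each $S\in\mathcal S$ is at most $-\Gamma$. So $W:=\{v\mid s_v<0\}$ is a hitting set, and each $v\in W$ has error $y_v$. ∎

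With $y_v=1$ and $t=\Gamma=k+1$, this lemma shows that 1-ReLU($\ell^p_t$) is W[2]-hard with respect to $t$ alone. Thus, neither parameter can be dropped from Theorem 6.

*Proof of Theorem 8.* The first part follows from Proposition 7.

Suppose next that $\Phi$ has infinite rank, and let $(V,\mathcal S,k)$ be a hitting set instance. Since $\Phi\ne\Phi_k$, there are $m\ge k$ and rational numbers $1\ge r_1\ge\dots\ge r_{m+1}>0$ with
$$\Phi(r_1,\dots,r_{m+1})>\Phi(r_1,\dots,r_m).$$
Exhaustive search finds such numbers, together with a positive lower bound on the difference, in time depending only on $k$.

We form a new universe with $m$ classes, namely $V\times\{j\}$ for $j\le k$ and a new singleton for each $j$ with $k<j\le m$. The new family consists of the sets $S\times[k]$ for $S\in\mathcal S$ and of the $m$ classes. We apply Lemma 9 with the label $r_j$ on class $j$ and with $\Gamma=m+1$.

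If $(V,\mathcal S)$ has a hitting set of size at most $k$, then the new family has a hitting set with exactly one element per class. The optimal loss is then at most $\Phi(r_1,\dots,r_m)$. Otherwise, every hitting set of the new family contains an element of each class and at least one further element. Every neuron then has loss at least $\Phi(r_1,\dots,r_{m+1})$, either by Lemma 9 or because one of its errors exceeds $m+1$. A polynomial-time training algorithm would thus imply FPT = W[2], and hence FPT = W[1].

Now suppose that $\Phi$ is bounded, and let $\beta:=\sup_m\Phi(\mathbf 1_m)$. We claim that for each $\varepsilon>0$ there is a $t$ with $\Phi\le(1+\varepsilon)\Phi_t$. Otherwise, there are nonincreasing nonnegative vectors $\mathbf r^{(t)}$ with first entry $1$ such that
$$\Phi(\mathbf r^{(t)})>\Phi_t(\mathbf r^{(t)})+\varepsilon\quad\text{for all }t. \tag{9}$$
Pass to a subsequence that converges coordinatewise to a nonincreasing sequence $\mathbf r$, and let $\psi:=\sup_j\Phi(r_1,\dots,r_j)\le\beta$. Then $\liminf_t\Phi_t(\mathbf r^{(t)})\ge\psi$.

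Given $\eta>0$, choose $j$ with $r_j\le\inf_ir_i+\eta/2$. For large $t$, the first $j$ entries of $\mathbf r^{(t)}$ are within $\eta/2$ of their limits. By monotonicity, $r^{(t)}_i\le r_i+\eta$ then holds for all $i$, and so $\Phi(\mathbf r^{(t)})\le\psi+\eta\beta$. For small $\eta$, this contradicts (9) and proves the claim.

It therefore suffices to minimize $\Phi_t$ by Proposition 7. The additive error does no harm. The optimum is at least the optimum for the maximum norm, which is a rational number of polynomial size computed by the algorithm of Froese et al. (2022). If that number is zero, their algorithm returns a perfect fit. This completes the second part.

Finally, suppose that $\Phi$ is unbounded, and let $\alpha\ge1$ be a constant. Given $k$, we can compute an $m$ with $\Phi(\mathbf 1_m)>\alpha k+1$. Apply Lemma 9 with $y_v=1$ and $\Gamma=m$. A hitting set of size at most $k$ gives loss at most $k$. If all hitting sets are larger than $m$, then every neuron has loss at least $\Phi(\mathbf 1_m)>\alpha k+1$. An $\alpha$-approximation would distinguish these two cases in FPT time. ∎

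All three cases occur. Examples are the sum of the two largest errors, the norm $\sum_j2^{1-j}r_{(j)}$, where $r_{(j)}$ is the $j$-th largest error, and the $\ell^p$-norms with finite $p$.

## 5. Conclusion

The maximum norm is easy for a ReLU neuron because it depends on few errors. Among symmetric norms, training takes polynomial time exactly when this number is bounded, assuming FPT ≠ W[1]. For the $\ell^p_t$-losses, small dimension extends the tractable range to logarithmically many errors and no further. The following questions remain open.

- Is training fixed-parameter tractable with respect to $d$ for all symmetric norms of rank $O(\log n)$? Proposition 7 reaches rank $O(\log n/\log\log n)$.
- Does Corollary 3 hold for binary labels, or for numbers with $O(\log n)$ bits? Our reduction uses $O(\log n)$ distinct labels and numbers with $O(\log^2n)$ bits.
- What is the complexity of 1-ReLU($\ell^p_t$) for $0<p<1$ and small $t\ge2$? In this range, the subproblems in Theorem 6 are no longer convex.
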